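\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{The Memory Cost of Prescribed-Time Distributed Generalized Nash Equilibrium Seeking}
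\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed algorithms for generalized Nash equilibrium (GNE) problems with general cost coupling make every agent store an estimate of the whole decision profile. This paper determines how much of that memory is needed. We consider strongly monotone games with convex shared constraints, $n$ decision variables, and $C^k$ gradients, on a fixed connected graph. Each agent has a common round counter, digit-by-digit access to its own action, a read-only program built from its private data, and $B$ bits of working memory. For every $B\ge3$ and every sufficiently large class of uniformly conditioned games, the least number of communication rounds that guarantees accuracy $\epsilon$ is $1+2^{-B}\epsilon^{-n/k}$, up to factors polylogarithmic in $1/\epsilon$. The lower bound allows randomization. It uses one constraint whose offset is hidden from an agent with a scalar action, and without that constraint it holds with $n-1$ in place of $n$. Thus fast convergence takes a $1/k$ fraction of a full-state estimate, while three bits per agent already suffice to reach the exact variational GNE at a prescribed time $T$ with bounded speed. If actions are scalar, the constraints are public, and the data have logarithmic-depth circuits, three-bit agents need a number of rounds polynomial in the problem size, the conditioning, and $1/\epsilon$. We also give a continuous-time controller in which each agent transmits one scalar and stores two scalars and three copies of its own variables. Given a box containing the equilibrium, it converges at $T$ from every initial state, with no gain threshold.
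\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{N}{etworks} of self-interested agents that share scarce resources are commonly modeled as generalized Nash equilibrium problems (GNEPs)~\cite{FK}. When the agents are vehicles or embedded devices, they talk only to their neighbors, have little memory, and may have to settle on a decision by a deadline. Prescribed-time control~\cite{Song} meets deadlines by letting the controller run ever faster as a chosen time $T$ approaches.

The standard response to local communication is to give every agent an estimate of all decisions~\cite{YeHu,Pavel}. Mudrik, Kaminer, Kragelund, and Clark~\cite{MKKC} recently combined such an observer with prescribed-time gains to reach a smoothed variational GNE (v-GNE) at time $T$. They argue that general cost coupling forces the full estimate, identify it as the price of their guarantee, and name its relaxation as an open direction.

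Known remedies either rely on structure or save a different resource. In aggregative games it is enough to track the aggregate~\cite{KNS}. Estimation network design~\cite{END} stores fewer copies when the coupling is sparse, but an agent still estimates every variable that enters its cost. Ren \emph{et al.}~\cite{Ren} compress each message to logarithmically many bits, while every agent keeps the full estimate. Lie bracket approximations replace some estimates by oscillatory inputs in distributed optimization, at the price of approximate convergence~\cite{MGE}. We know of no method for generally coupled games whose memory per agent is independent of the network size, and of no lower bound on that memory.

Related limits have been studied in complexity theory. They include the communication needed for convex optimization with unlimited memory~\cite{TL}, memory--query tradeoffs for centralized oracle algorithms~\cite{MSSV,YB}, and communication with bounded space for discrete two-party problems~\cite{BTY,AP}. Barrington's theorem~\cite{Barrington} shows that five states suffice to evaluate any Boolean formula, and Cai and Furst~\cite{CF} used it to show that a clock and a few bits can sustain long computations. These results do not determine the tradeoff for equilibrium seeking.

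This paper does so. With $B$ bits of working memory per agent, the number of rounds needed for accuracy $\epsilon$ is
\begin{equation}
R\approx 1+2^{-B}\epsilon^{-n/k},
\label{eq:law}
\end{equation}
where $n$ is the number of decision variables and $k$ is the smoothness of the gradients. A full-state estimate occupies about $n\log_2(1/\epsilon)$ bits. By~\eqref{eq:law}, a $1/k$ fraction of it is necessary and sufficient for polylogarithmically many rounds. Below that threshold each missing bit doubles the communication, but the problem remains solvable. Memory is replaced by two things that prescribed-time control already assumes: a common clock, and a rate that may diverge at $T$.

The contributions are fourfold. First, for uniformly conditioned strongly monotone games, we construct a protocol that attains~\eqref{eq:law} for every $B\ge3$ and reaches the exact v-GNE at $T$ with bounded speed (Theorem~\ref{thm:main}). Second, we prove the matching lower bound, using one constraint hidden from one agent with a scalar action. It holds even if the protocol is randomized and all other agents have unlimited memory. Third, for scalar actions and public constraints, we show that the exponential dependence on $n$ disappears when the data have logarithmic-depth circuits, however dense the coupling (Theorem~\ref{thm:shallow}). Fourth, we remove the full-state observer in the continuous-time setting of~\cite{MKKC}. One scalar message per agent gives global and exact convergence at $T$, for any positive gains (Theorem~\ref{thm:ode}). Table~\ref{tab:comparison} compares these results with earlier methods.

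The tools are classical and are credited where they are used. Throughout, the graph is fixed, the clock is shared, a box containing the equilibrium is known, and the constraints are enforced only at the deadline. The polylogarithmic factors hidden in~\eqref{eq:law} depend on the dimensions, the graph, and the conditioning. The protocols are meant to establish what is possible and are not tuned for practical speed.

\begin{table*}[t]
\centering
\caption{Memory and message size per agent. Here $m_i$ is the number of decisions and multipliers owned by agent $i$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
\footnotesize
\begin{tabular}{l c c c c c c}
\hline
\textbf{Feature} & \cite{Pavel} & \cite{KNS} & \cite{Ren} & \cite{MKKC} & \textbf{Thm.~\ref{thm:main}} & \textbf{Thm.~\ref{thm:ode}}\\
\hline
General cost coupling & \checkmark & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark\\
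Shared constraints & \checkmark & $\times$ & $\times$ & \checkmark & \checkmark & \checkmark\\
Working memory & $\ge n$ reals & aggregate & $\ge n$ reals & $\ge n$ reals & any $B\ge3$ bits & $3m_i+2$ reals\\
Message & $\ge n$ reals & aggregate & $O(\log n)$ bits & $\ge n$ reals & 3 bits & 1 real\\
Convergence & Asymptotic & Asymptotic & Exponential & Prescribed & Prescribed & Prescribed\\
Matching memory lower bound & $\times$ & $\times$ & $\times$ & $\times$ & \checkmark & $\times$\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:formulation} states the problem and the protocol model. Section~\ref{sec:centralized} develops a centralized search, which Section~\ref{sec:architecture} distributes. Section~\ref{sec:analysis} proves the tradeoff. Section~\ref{sec:ode} presents the continuous-time controller, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:formulation}

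We consider $N\ge2$ agents on a graph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Agent $i$ chooses $\bx_i\in\R^{n_i}$. The profile is $\bx=\col(\bx_1,\dots,\bx_N)\in\R^n$, and its scalar coordinates are $x_1,\dots,x_n$. The norm $\|\cdot\|$ is Euclidean. Agent $i$ solves
\begin{equation}
\min_{\bx_i}\ J_i(\bx_i,\bx_{-i})\quad\text{s.t.}\quad \bg(\bx)\le\mathbf 0,
\label{eq:game}
\end{equation}
where $\bg:\R^n\to\R^p$. An affine equality is written as two inequalities. The pseudo-gradient is $\bF=\col(\nabla_{\bx_1}J_1,\dots,\nabla_{\bx_N}J_N)$.

Each constraint is \emph{hosted} by one agent. The \emph{private data} of agent $i$ are $J_i$, the constraints it hosts, and the partial gradients $\nabla_{\bx_i}\bg$. The graph, the dimensions, and the hosts are public.

\begin{assumption}[Graph Connectivity]\label{ass:graph}
The graph is fixed, undirected, and connected.
\end{assumption}

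\begin{assumption}[Strong Monotonicity]\label{ass:mono}
For some $m_F>0$ and all $\bx,\bx'$, $\langle\bF(\bx)-\bF(\bx'),\bx-\bx'\rangle\ge m_F\|\bx-\bx'\|^2$.
\end{assumption}

\begin{assumption}[Smoothness and Convexity]\label{ass:smooth}
For an integer $k\ge1$, the maps $\bF$ and $\nabla\bg$ are $C^k$. Each $g_l$ is convex.
\end{assumption}

\begin{assumption}[Solvability]\label{ass:kkt}
The conditions
\begin{equation}
\begin{gathered}
\bF(\bx^*)+\nabla\bg(\bx^*)^\top\blambda^*=\mathbf 0,\\
\blambda^*\ge\mathbf 0,\quad \bg(\bx^*)\le\mathbf 0,\quad \langle\blambda^*,\bg(\bx^*)\rangle=0
\end{gathered}
\label{eq:kkt}
\end{equation}
have a solution with $\bx^*$ in the interior of $\cC=[-1,1]^n$.
\end{assumption}

The point $\bx^*$ is the v-GNE and is unique, while the multiplier need not be. After rescaling, the assumptions of~\cite{MKKC} imply these with $k=1$, since Slater's condition provides a multiplier and the bounded feasible set provides the box.

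A \emph{$B$-bit protocol} gives each agent a program, which may depend in any way on that agent's private data and on public information. Agent $i$ has a memory $M_i\in\{0,1\}^B$. Initially $M_i=0$ and $\bx_i=\mathbf 0$. In round $r$, the agent does the following.
\begin{enumerate}
\item It broadcasts a three-bit symbol determined by $(r,M_i)$ to its neighbors.
\item It reads one binary digit of its own action, at a position determined by $(r,M_i)$.
\item As a function of $r$, $M_i$, that digit, and the symbols received, it overwrites $M_i$. It then stays put or moves one of its coordinates by $\pm2^{-s}$, for some integer $0\le s\le L$.
\end{enumerate}
The integer $L$ is the \emph{resolution} of the protocol. Moves that would leave $\cC$ are ignored, so each coordinate has $L+2$ digits. As with the input and output tapes in space complexity, the program and the action are not counted as working memory. The round counter is not counted either. It carries no information about the game.

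\section{Centralized GNE Seeking}
\label{sec:centralized}

This section reduces equilibrium seeking to a sequence of yes-or-no tests, each of which is computed by a shallow circuit.

\subsection{Stationarity Vector and Error Bound}

Let $\bz=\col(\bx,\blambda)$, let $\cZ=\cC\times\R^p_+$, and let $\Pi$ be the projection onto $\cZ$. Define
\begin{equation}
\bG(\bz)=\begin{bmatrix}\bF(\bx)+\nabla\bg(\bx)^\top\blambda\\-\bg(\bx)\end{bmatrix},\quad
\bS(\bz)=\bz-\Pi(\bz-\bG(\bz)).
\label{eq:S}
\end{equation}
Let $\cZ^*$ be the solution set of~\eqref{eq:kkt}, and let $d(\bz)$ be the distance from $\bz$ to $\cZ^*$. The stationarity vector $\bS$ vanishes on $\cZ^*$. Convexity of $\bg$ and Assumption~\ref{ass:mono} give
\begin{equation}
\langle\bG(\bz)-\bG(\bz'),\bz-\bz'\rangle\ge m_F\|\bx-\bx'\|^2\quad\text{on }\cZ.
\label{eq:monoG}
\end{equation}

\begin{lemma}[Error Bound]\label{lem:eb}
Under Assumptions~\ref{ass:mono}--\ref{ass:kkt}, for every bounded subset of $\cZ$ there is a constant $\Gamma$ such that $d(\bz)\le\Gamma\|\bS(\bz)\|$ on that subset. The constant depends only on the subset, the dimensions, $m_F$, the $C^1$ norms of $\bF,\bg,\nabla\bg$ on $\cC$, a bound on one multiplier, the matrix $\nabla\bg(\bx^*)$, and lower bounds on the slack of the inactive constraints and on the distance from $\bx^*$ to $\partial\cC$.
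\end{lemma}

Bounds of this type are known~\cite{HG}. A short proof is given in Appendix~\ref{app:eb}.

Let $\Lambda,\Gamma\ge1$ be powers of two. The class $\mathfrak G=\mathfrak G(k,\Lambda,\Gamma)$ consists of the games that satisfy Assumptions~\ref{ass:mono}--\ref{ass:kkt} and the following uniform bounds.
\begin{itemize}
\item[(G1)] On $[-2,2]^n$, the entries of $\bF,\bg,\nabla\bg$ and their partial derivatives up to order $k$ are bounded by $\Lambda$.
\item[(G2)] Some multiplier $\blambda^*$ lies in $[0,\Lambda]^p$.
\item[(G3)] $\|\bx-\bx^*\|\le\Gamma\|\bS(\bz)\|$ for all $\bz\in\cC\times[0,\Lambda]^p$.
\end{itemize}
By Lemma~\ref{lem:eb}, every game satisfying the assumptions lies in such a class. The parameters $k,\Lambda,\Gamma$ are public.

\subsection{Local Tests}

Let $h\le1$ be a power of two and let $\bq\in[-2,2]^n$. Take the Taylor polynomials of degree $k-1$ of $\bF$, $\bg$, and $\nabla\bg$ at $\bq$, and round their coefficients to multiples of $h^k$. Let $\bS_\bq$ be the map~\eqref{eq:S} formed with these polynomials. By (G1) and the nonexpansiveness of $\Pi$, there is a constant $C_1\ge1$, depending only on $n,p,k,\Lambda$, such that
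\begin{equation}
\|\bS_\bq(\bz)-\bS(\bz)\|\le C_1h^k
\label{eq:taylor}
\end{equation}
whenever $\bz\in\cC\times[0,\Lambda]^p$ and $\|\bx-\bq\|_\infty\le h$.

The search runs in levels $s=0,1,2,\dots$. At level $s$, put
\[
\Delta=2^{-s-1},\qquad \eta=\Delta/(2\Gamma),
\]
and let $h$ be the largest power of two with $C_1h^k\le\eta$. Thus $h$ is of order $2^{-s/k}$. For a coordinate $j$ and a sign $\varsigma\in\{+1,-1\}$, the test $\mathsf T_{j,\varsigma}(\bq,x_j)$ is true if some $\bz'=\col(\bx',\blambda')\in\cC\times[0,\Lambda]^p$ satisfies
\begin{equation}
\|\bx'-\bq\|_\infty\le h,\quad \|\bS_\bq(\bz')\|\le\eta,\quad \varsigma(x_j'-x_j)\ge\Delta.
\label{eq:test}
\end{equation}

\begin{lemma}[Local Tests]\label{lem:test}
For every game in $\mathfrak G$:
\begin{enumerate}
\item[(i)] If the test is true, then $\varsigma(x_j^*-x_j)\ge0$.
\item[(ii)] If $\varsigma(x_j^*-x_j)\ge\Delta$ and $\|\bq-\bx^*\|_\infty\le h$, then the test is true.
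\item[(iii)] Suppose that $x_j\in[-1,1]$ and the entries of $\bq$ are multiples of $\min\{h,\Delta\}$. Then the test is computed from the digits of $\bq$, $x_j$, and the rounded coefficients by a fan-in-two Boolean circuit of depth $O(\log(s+2))$. The circuit does not depend on the game.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $\bz'$ satisfies~\eqref{eq:test}, then $\|\bS(\bz')\|\le2\eta$ by~\eqref{eq:taylor}. Hence $\|\bx'-\bx^*\|\le\Delta$ by (G3), which gives (i). For (ii), take $\bz'=\col(\bx^*,\blambda^*)$ from (G2) and use~\eqref{eq:taylor}.

For (iii), regard the coefficients and $\bq,x_j,h,\Delta,\eta$ as real variables. The test is then a first-order formula over the reals with integer coefficients, and this formula depends on neither $s$ nor the game. By the Tarski--Seidenberg theorem~\cite{BPR}, it is equivalent to a fixed Boolean combination of sign conditions on finitely many integer polynomials. Each variable has $O(s+1)$ digits. Evaluating the combination takes a fixed number of additions, multiplications, and comparisons, and each of these has circuits of depth logarithmic in the number of digits~\cite{Vollmer}.
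\end{IEEEproof}

\subsection{Centralized Search}
\label{subsec:search}

Fix an integer $s_0\ge0$. The search maintains the action $\bx$ and a \emph{center} $\bc$, both initially zero. During the levels $s<s_0$, the center is a copy of $\bx$. From level $s_0$ on, it is frozen. At level $s$, put $\omega_s=2^{-\min\{s,s_0\}}$ and
\begin{equation}
\cQ=\{\bc+h\mathbf j:\ \mathbf j\in\mathbb Z^n,\ \|h\mathbf j\|_\infty\le\omega_s\}.
\label{eq:grid}
\end{equation}
Level $s$ goes through the $2n$ pairs $(j,\varsigma)$ in a fixed order. For each pair, it replaces $x_j$ by $x_j+\varsigma\Delta$ if $\mathsf T_{j,\varsigma}(\bq,x_j)$ is true for some $\bq\in\cQ$.

\begin{proposition}[Centralized Convergence]\label{prop:search}
For every game in $\mathfrak G$, the action stays in $(-1,1)^n$. It satisfies $\|\bx-\bx^*\|_\infty\le2^{-s}$ throughout level $s$, and $\|\bx-\bx^*\|_\infty\le2^{-s-1}$ at the end of that level.
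\end{proposition}

\begin{IEEEproof}
In one level a coordinate moves at most once in each direction, so $|x_j|\le\sum_{s'\le s}2^{-s'-1}<1$. In particular, $\cQ\subset[-2,2]^n$.

We argue by induction. Suppose the error is at most $2\Delta$ at the start of level $s$, which holds for $s=0$. By Lemma~\ref{lem:test}(i), a move in coordinate $j$ turns an error $e\in[0,2\Delta]$ into $|e-\Delta|\le\Delta$. So the error stays at most $2\Delta$, and every coordinate that moves ends the level with error at most $\Delta$.

It follows that $\|\bc-\bx^*\|_\infty\le\omega_s$ throughout the level, so $\cQ$ always contains a point within $h$ of $\bx^*$ in the maximum norm. By Lemma~\ref{lem:test}(ii), a coordinate that does not move has error less than $\Delta$.
\end{IEEEproof}

\section{Distributed Control Architecture}
\label{sec:architecture}

We now implement the search as a $B$-bit protocol. Three bits evaluate the tests, and the remaining bits store the center.

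\subsection{Coarse State Estimate}

Set
\begin{equation}
s_0=\max\{0,\lfloor(B-3)/n\rfloor-1\}.
\label{eq:s0}
\end{equation}
Every agent stores $\bc$. If $s_0=0$, then $\bc=\mathbf 0$ and nothing is stored. Otherwise the entries of $\bc$ are multiples of $2^{-s_0}$ in $(-1,1)$, so $\bc$ fits in $n(s_0+1)\le B-3$ bits.

The offsets $\mathbf j$ in~\eqref{eq:grid} are visited on a public schedule. The current grid point $\bq$ is therefore a function of the round counter and of $\bc$. So is every digit of a rounded coefficient at $\bq$, for the agent whose private data contain that coefficient. The owner of $x_j$ can read any digit of $x_j$. Hence each input bit of the circuit in Lemma~\ref{lem:test}(iii) is available, without further storage, to an agent that can be named in advance.

\subsection{Token Evaluation of the Tests}

We use Barrington's theorem~\cite{Barrington} in the following form. Let a Boolean function $f$ have a fan-in-two circuit of depth $D$. Then there is a list of at most $4^D$ instructions, each naming one input bit and two permutations of $\{1,\dots,5\}$, with the following property. If each instruction selects one of its permutations according to its bit, then the composition is the identity when $f=0$ and a fixed $5$-cycle when $f=1$.

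For each pair $(j,\varsigma)$, the agents pass a token with values in $\{1,\dots,6\}$, initially $1$. For each offset $\mathbf j$ they execute the instruction list of the test. To execute an instruction, they carry the token along a shortest path to the agent that has the named bit, and that agent applies the selected permutation. All permutations are extended to fix $6$. At the end of a list, a token other than $1$ is set to $6$.

After the last offset, the token equals $6$ exactly when some test was true. It is then carried to every agent. If it equals $6$, the owner of $x_j$ moves, and if also $s<s_0$, every agent updates $\bc$. The route of the token depends on neither the game nor the memory contents, so the round counter tells each agent when to act.

\subsection{Prescribed-Time Schedule}
\label{subsec:schedule}

Level $s$ occupies the interval $[T(1-2^{-s}),T(1-2^{-s-1}))$, whose length is $T\Delta$. Half of this time is divided equally among the $2n$ possible moves, which are executed at constant velocity. The other half is divided equally among the communication rounds.

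\section{Distributed Convergence Analysis}
\label{sec:analysis}

\subsection{Main Result}

Let $R^*(\epsilon,B)$ be the least $R$ such that some $B$-bit protocol of resolution $L\le1/\epsilon$ achieves $\|\bx-\bx^*\|_\infty\le\epsilon$ after $R$ rounds, for every game in $\mathfrak G$.

\begin{theorem}[Memory--Communication Tradeoff]\label{thm:main}
Fix a graph satisfying Assumption~\ref{ass:graph}, the dimensions, the hosts, and a class $\mathfrak G(k,\Lambda,\Gamma)$. There are constants $c,C,\epsilon_0>0$ such that the following hold for all $B\ge3$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item \emph{Upper bound.} The protocol of Section~\ref{sec:architecture}, stopped after $\lceil\log_2(1/\epsilon)\rceil$ levels, shows that
\begin{equation}
R^*(\epsilon,B)\le\bigl(1+2^{-B}\epsilon^{-n/k}\bigr)\log^C(1/\epsilon).
\label{eq:upper}
\end{equation}
\item \emph{Deadline.} If it is not stopped, then for every game in $\mathfrak G$ and all $t<T$,
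\[
\|\bx(t)-\bx^*\|_\infty\le 2(T-t)/T,\qquad\|\dot\bx(t)\|\le4n/T.
\]
\item \emph{Lower bound.} Suppose that $n_1=1$, that $p\ge1$, and that agent $1$ does not host $g_1$. Suppose also that $\Lambda\ge8$ and $\Gamma\ge\Gamma_0$, where $\Gamma_0$ depends only on $n,p,\Lambda$. Then
\begin{equation}
R^*(\epsilon,B)\ge c\,\frac{1+2^{-B}\epsilon^{-n/k}}{\log(1/\epsilon)}.
\label{eq:lower}
\end{equation}
This remains true for protocols that use a shared random seed and succeed with probability $2/3$ on each game, even if all agents other than agent $1$ have unlimited memory.
\end{enumerate}
\end{theorem}

Under the hypotheses of part 3, polylogarithmically many rounds are therefore possible if and only if
\begin{equation}
B\ge\frac nk\log_2\frac1\epsilon-O\Bigl(\log\log\frac1\epsilon\Bigr).
\label{eq:threshold}
\end{equation}
For $k=1$, the smoothness assumed in~\cite{MKKC}, this is the size of a full-state estimate to leading order. For smoother games, that estimate is larger than necessary by a factor of $k$. Below the threshold, the theorem says that $B+\log_2R^*$ is constant to leading order, so memory bits and clock bits can be exchanged one for one.

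\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 prove the first two parts. Steps 3--5 prove the third, by combining the bump packing of Kolmogorov and Tikhomirov~\cite{KT} with a counting argument in the style of Shannon~\cite{Shannon}.

\subsubsection*{Step 1: Number of Rounds}

The protocol uses at most $B$ bits and reproduces the search of Section~\ref{subsec:search} exactly. Since $h$ is of order $2^{-s/k}$,
\[
|\cQ|\le(1+2\omega_s/h)^n\le C\bigl(1+\omega_s^n2^{sn/k}\bigr).
\]
If $s\le s_0$, then $\omega_s^n2^{sn/k}\le1$. If $s>s_0$, then $\omega_s^n=2^{-ns_0}\le2^{2n+3-B}$ by~\eqref{eq:s0}.

By Lemma~\ref{lem:test}(iii), each test has $(s+2)^{O(1)}$ instructions, and each instruction takes $O(N)$ rounds. Level $s$ therefore takes at most $(s+2)^{C}(1+2^{-B}2^{sn/k})$ rounds. By Proposition~\ref{prop:search}, the first $\lceil\log_2(1/\epsilon)\rceil$ levels achieve accuracy $\epsilon$, and they use resolution $\lceil\log_2(1/\epsilon)\rceil$. Summing over these levels gives~\eqref{eq:upper}.

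\subsubsection*{Step 2: Deadline}

During level $s$ we have $T-t>T2^{-s-1}$, and the error is at most $2^{-s}$. This includes the times during a move, by convexity of the norm. A move has length $\Delta$ and lasts $T\Delta/(4n)$, and only one coordinate moves at a time. This proves part 2.

\subsubsection*{Step 3: A Family of Games}

Let coordinate $1$ belong to agent $1$. Fix a smooth function $\psi$ that equals $1$ on $[-\frac14,\frac14]^n$ and is supported in $(-\frac12,\frac12)^n$. For a constant $K\ge8$, put $\varrho=K\epsilon^{1/k}$, and take $\epsilon$ so small that $\varrho\le1$. Let
\[
\mathcal H=\varrho\mathbb Z^n\cap[-\tfrac12,\tfrac12]^n,\qquad Q=|\mathcal H|\ge(2K)^{-n}\epsilon^{-n/k}.
\]
For $\sigma\in\{\pm1\}^{\mathcal H}$, define
\[
\phi_\sigma(\bx)=4\epsilon\sum_{\bq\in\mathcal H}\sigma_\bq\,\psi\bigl((\bx-\bq)/\varrho\bigr).
\]
The summands have disjoint supports, so all partial derivatives of $\phi_\sigma$ up to order $k$ are $O(\epsilon\varrho^{-k})=O(K^{-k})$. Choose $K$ so that they are at most $1/(2\sqrt n)$.

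For each $\sigma$ and each $\bq\in\mathcal H$, consider the game with
\begin{equation}
\begin{aligned}
F_1(\bx)&=x_1-1+\phi_\sigma(\bx),\\
F_2(\bx)&=x_2-q_2+q_1-1,\\
F_j(\bx)&=x_j-q_j\qquad(j\ge3),\\
g_1(\bx)&=x_1+x_2-q_1-q_2,
\end{aligned}
\label{eq:family}
\end{equation}
and $g_l\equiv-1$ for $l\ge2$. Here $J_1=\int_0^{x_1}F_1(\theta,\bx_{-1})\,d\theta$, and the other costs are the corresponding separable quadratics. The private data of agent $1$ depend only on $\sigma$. Those of the other agents depend only on $\bq$.

Since $\|\nabla\phi_\sigma\|\le\frac12$, the game is strongly monotone with $m_F=\frac12$. Since $2\epsilon\le\varrho/4$, we have $\phi_\sigma(\bx)=4\epsilon\sigma_\bq$ whenever $\|\bx-\bq\|_\infty\le2\epsilon$. Substitution then shows that~\eqref{eq:kkt} is solved by
\begin{equation}
\begin{gathered}
x_1^*=q_1-2\epsilon\sigma_\bq,\qquad x_2^*=q_2+2\epsilon\sigma_\bq,\\
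x_j^*=q_j\ \ (j\ge3),\qquad\lambda_1^*=1-q_1-2\epsilon\sigma_\bq,
\end{gathered}
\label{eq:familysol}
\end{equation}
with all other multipliers zero. As $\epsilon\le\frac18$, we have $\|\bx^*\|_\infty\le\frac34$ and $\lambda_1^*\in[\frac14,\frac74]$.

Conditions (G1) and (G2) hold for $\Lambda\ge8$. The matrix $\nabla\bg$ is the same for all these games, and the inactive constraints have slack $1$. Every quantity listed in Lemma~\ref{lem:eb} is thus uniform over the family, and (G3) holds with some $\Gamma_0(n,p,\Lambda)$. So the whole family lies in $\mathfrak G$.

\subsubsection*{Step 4: Counting Programs}

Let $\mathcal P$ be the set of all $R$-round programs of agent $1$, and let $d_1$ be its number of neighbors. For each round and each memory value, a program chooses one of $8$ symbols and one of $L+2$ digit positions. For each of the $2\cdot8^{d_1}$ possible observations, it then chooses one of $2^B$ memory values and one of $2L+3$ moves. Since $L\le1/\epsilon$,
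\begin{equation}
\ln|\mathcal P|\le C\,R\,2^B\bigl(B+\log(1/\epsilon)\bigr).
\label{eq:count}
\end{equation}

\subsubsection*{Step 5: Decoding the Cost From the Program}

Fix the random seed. Agent $1$ then runs a program $P_\sigma\in\mathcal P$ that depends only on $\sigma$, and the other agents run programs that depend only on $\bq$.

For any $P\in\mathcal P$, run $P$ against the programs for $\bq$. Set $\hat\sigma_\bq(P)=+1$ if the final action satisfies $x_1<q_1$, and $\hat\sigma_\bq(P)=-1$ otherwise. The vector $\hat\sigma(P)\in\{\pm1\}^{\mathcal H}$ is defined without reference to $\sigma$. By~\eqref{eq:familysol}, success on the game $(\sigma,\bq)$ implies $\hat\sigma_\bq(P_\sigma)=\sigma_\bq$. Averaging over the seed and over a uniform $\sigma$ gives
\[
\mathbb E\,\langle\sigma,\hat\sigma(P_\sigma)\rangle\ge Q/3.
\]

On the other hand, for each fixed seed, each $P$, and each $\theta>0$, we have $\mathbb E_\sigma e^{\theta\langle\sigma,\hat\sigma(P)\rangle}\le e^{\theta^2Q/2}$. Summing over $P$, applying Jensen's inequality, and optimizing $\theta$ gives
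\[
\mathbb E_\sigma\max_{P\in\mathcal P}\langle\sigma,\hat\sigma(P)\rangle\le\sqrt{2Q\ln|\mathcal P|}.
\]
Hence $\ln|\mathcal P|\ge Q/18$.

If $2^B\le\epsilon^{-n/k}$, then $B=O(\log(1/\epsilon))$, and~\eqref{eq:count} gives~\eqref{eq:lower}. Otherwise~\eqref{eq:lower} follows from $R\ge1$. No bound on the memory of the other agents was used. \hfill$\blacksquare$

\begin{remark}[Other information patterns]\label{rem:variants}
If there are no shared constraints, or if all of them are public, then~\eqref{eq:lower} holds with $n-1$ in place of $n$. Take $g_l\equiv-1$, build $\phi_\sigma$ in the variables $\bx_{-1}$, and put $F_1=x_1+\phi_\sigma(\bx_{-1})$ and $F_j=x_j-q_j$ for $j\ge2$. Then $x_1^*=-4\epsilon\sigma_\bq$, and Steps 4 and 5 apply with the threshold $q_1$ replaced by $0$. If agent $1$ may read all digits of its action at once, the proof gives~\eqref{eq:lower} with $B+L+2$ in place of $B$.
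\end{remark}

\subsection{Games With Shallow Circuits}

The costs in~\eqref{eq:family} take exponentially many bits to describe. Dense coupling alone causes no such difficulty. Call a function on $\cC$ \emph{$c_0$-shallow} if, for every integer $L\ge\log_2(4\Lambda)$, some fan-in-two circuit of depth at most $c_0\log_2(NL)$ maps each $\bx\in\cC\cap2^{-L}\mathbb Z^n$ to a binary approximation of its value with error at most $2^{-L}$. For scalar actions, this covers every polynomial of bounded degree that satisfies (G1), because multiplication and iterated addition have logarithmic-depth circuits~\cite{Vollmer}.

\begin{theorem}[Three Bits and Polynomial Communication]\label{thm:shallow}
Let all actions be scalar. Let Assumptions~\ref{ass:graph}--\ref{ass:kkt}, (G1), and (G2) hold with $k=1$ and with public constants $m_F\le1\le\Lambda$. Suppose that the constraints are public and that the entries of $\bF,\bg,\nabla\bg$ are $c_0$-shallow. Then a three-bit protocol achieves $\|\bx-\bx^*\|\le\epsilon$ in a number of rounds polynomial in $N$, $p$, $\Lambda/m_F$, and $1/\epsilon$. If $p=0$, then $1/\epsilon$ may be replaced by $\log(1/\epsilon)$. The polynomial depends only on $c_0$.
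\end{theorem}

The proof is given in Appendix~\ref{app:shallow}.

\section{Continuous-Time Realization}
\label{sec:ode}

We return to integrator agents $\dot\bx_i=\mathbf u_i$ with continuous communication, as in~\cite{MKKC}. The controller below uses only values of the local gradients and constraints. It needs no knowledge of $k$, $m_F$, $\Lambda$, $\Gamma$, or the graph spectrum.

Let $\bz_i\in\R^{m_i}$ collect the decision variables of agent $i$ and the multipliers it hosts. We say that the game has \emph{interaction order} $\nu$ if
\begin{equation}
\bG(\bz)=\sum_a b_a(\bz)\,\bff_a(\bx_{I_a}).
\label{eq:terms}
\end{equation}
Here the sum is finite, each $I_a$ is a public set of $\nu$ coordinates, and each $b_a$ is either the constant $1$ or a publicly specified multiplier. Each $\bff_a$ is $C^k$, and agent $i$ knows its own block $\bff_{a,i}$. By~\eqref{eq:S}, every game has order $\nu=n$. Pairwise coupling between scalar actions gives $\nu=2$.

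\subsection{Interpolation From Distances}

All agents evaluate their data at a public scanning point $\bq$. The network estimates only the squared distance from $\bq$ to the current profile, which is a sum of local terms. The next lemma shows that this one number is enough.

Choose a smooth radial function $\varphi$ on $\R^\nu$ that equals $1$ near the origin and has compact support in the open unit ball. Its inverse Fourier transform has the form $\Phi(\mathbf y)=\chi(\|\mathbf y\|^2)$. Extend $\chi$ by the constant $\chi(0)$ to negative arguments. Let $\cQ_h=h\mathbb Z^\nu\cap[-2,2]^\nu$.

\begin{lemma}[Distance Interpolation]\label{lem:kernel}
Let $\bff\in C^k([-2,2]^\nu)$, $\bx\in[-1,1]^\nu$, and $h\le1$. Suppose that $|y_\bq-\|\bx-\bq\|^2|\le\delta\le h^2$ for all $\bq\in\cQ_h$. Then
\[
\Bigl\|\bff(\bx)-\sum_{\bq\in\cQ_h}\bff(\bq)\chi(y_\bq/h^2)\Bigr\|\le C\bigl(h^k+\delta/h^2\bigr),
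\]
and $\sum_\bq|\chi(y_\bq/h^2)|\le C$. The constant does not depend on $\bx$, $h$, or $\delta$.
\end{lemma}

This is quasi-interpolation in the sense of Strang and Fix~\cite{SF}. The proof is given in Appendix~\ref{app:kernel}.

The controller runs in stages $\ell=1,2,\dots$, with
\[
\alpha_\ell=\ell^{-1/4},\quad h_\ell=e^{-\ell^{1/4}},\quad \cZ_\ell=\cC\times[0,\ell^{1/8}]^p.
\]
Let $\Pi_\ell$ be the projection onto $\cZ_\ell$, which acts coordinatewise. Each stage approximates the extragradient map
\[
E_\ell(\bz)=\Pi_\ell\bigl(\bz-\alpha_\ell\bG(\Pi_\ell(\bz-\alpha_\ell\bG(\bz)))\bigr).
\]

\begin{proposition}[Inexact Extragradient]\label{prop:eg}
Let Assumptions~\ref{ass:mono}--\ref{ass:kkt} hold. Suppose that $\bz^\ell\in\cZ_\ell$ and $\|\bz^{\ell+1}-E_\ell(\bz^\ell)\|=O(h_\ell^\beta)$ for every $\beta<k$. Then there is $\bz^*\in\cZ^*$ with $\|\bz^\ell-\bz^*\|=O(h_\ell^\beta)$ for every $\beta<k$.
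\end{proposition}

The proof, in Appendix~\ref{app:eg}, follows the error-bound method of Tseng~\cite{Tseng}.

\subsection{Scalar Observer and Feedback Law}

We use gains of the form introduced in~\cite{MKKC}. For $c_o,\mu_c>0$ and $\gamma_c>1$, put
\begin{equation}
\dot\tau=c_o\Bigl(\frac T{T-t}\Bigr)^{\gamma_c},\qquad
\mathbf u_i=-\frac{\mu_c}{T-t}\,(\bx_i-\bz_i^x),
\label{eq:gains}
\end{equation}
where $\tau(0)=0$ and $\bz_i^x$ is the decision part of $\bz_i$. A prime denotes $d/d\tau$.

The controller state of agent $i$ consists of the registers $\bz_i,\bzeta_i,\bv_i\in\R^{m_i}$ and $w_i,b_i\in\R$. Its only message is the scalar
\begin{equation}
y_i=w_i+N\psi_i,
\label{eq:message}
\end{equation}
where $\psi_i$ is the function selected by the most recent Sum operation (initially zero), evaluated at $\Pi_\ell\bzeta_i$. Stage $\ell$ is built from three operations. Each acts on one register and leaves the others constant.

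\textbf{Copy} $X\leftarrow Y$: run $X'=Y-X$ for $\ell$ units of $\tau$.

\textbf{Sum}$(\psi)$, for a function $\psi=\sum_i\psi_i$ with local summands: perform $w_i\leftarrow0$, and then run the average-consensus observer~\cite{FYL}
\begin{equation}
w_i'=-\sum_ja_{ij}(y_i-y_j-\delta_{ij})
\label{eq:observer}
\end{equation}
for $\ell$ units. Here $\delta_{ij}$ is measurable link noise.

\textbf{Add}$(a,\bq)$: for one unit, run
\begin{equation}
\bv_i'=-\alpha_\ell\,b_i\,\bff_{a,i}(\bq)\,\chi(y_i/h_\ell^2).
\label{eq:add}
\end{equation}

A \emph{Scan} treats the terms $a$ of~\eqref{eq:terms} in turn. For each term it performs Sum$(b_a)$ and copies $y_i$, saturated to $[0,\ell^{1/8}]$, into $b_i$. Then, for each $\bq\in\cQ_{h_\ell}$, it performs Sum$(\|\bx_{I_a}-\bq\|^2)$ followed by Add$(a,\bq)$. Both sums are evaluated at $\Pi_\ell\bzeta$, not at the physical action. Stage $\ell$ is the sequence
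\begin{equation}
\begin{aligned}
&\bzeta\leftarrow\Pi_\ell\bz;\quad\bv\leftarrow\Pi_\ell\bz;\quad\text{Scan};\\
&\bzeta\leftarrow\Pi_\ell\bv;\quad\bv\leftarrow\Pi_\ell\bz;\quad\text{Scan};\quad\bz\leftarrow\Pi_\ell\bv.
\end{aligned}
\label{eq:stage}
\end{equation}
All switching times are public, and no state is ever reset discontinuously.

\subsection{Prescribed-Time Convergence}

\begin{theorem}[One Scalar Suffices]\label{thm:ode}
Let Assumptions~\ref{ass:graph}--\ref{ass:kkt} hold, and let the game have interaction order $\nu$. Let $c_o,\mu_c>0$ and $\gamma_c>1$ be arbitrary, and let the link noise be $O(h_\ell^{k+2})$ during stage $\ell$. Then, from every initial state:
\begin{enumerate}
\item All states and messages are bounded on $[0,T)$.
\item $\bz(t)$ converges to a point of $\cZ^*$ as $t\to T^-$.
\item For every $\beta<\min\{\mu_c,(\gamma_c-1)k/\nu\}$,
\[
\|\bx(t)-\bx^*\|=O\bigl((T-t)^\beta\bigr),\quad\|\mathbf u(t)\|=O\bigl((T-t)^{\beta-1}\bigr).
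\]
\end{enumerate}
In particular, the plant input tends to zero if $\mu_c>1$ and $\gamma_c>1+\nu/k$.
\end{theorem}

\begin{IEEEproof}
We write $h=h_\ell$. Constants may depend on the game, the gains, and the initial state.

\emph{Step 1: A priori bound.} Each operation in stage $\ell$ raises the norm of a register by at most $O(\ell)$. A Copy moves toward a target of norm $O(\ell)$. In~\eqref{eq:observer}, the matrix $e^{-\mathcal L\tau}$ is nonexpansive, the $\psi_i$ are $O(\ell)$, and the noise is bounded. In~\eqref{eq:add}, the functions $\chi$ and $\bff_a$ are bounded, and $b_i$ has only moved toward points of $[0,\ell^{1/8}]$.

There are $O(\ell h^{-\nu})$ operations up to the end of stage $\ell$, so all registers are $O(\ell^2h^{-\nu})$. For any fixed $c>0$, this bound multiplied by $e^{-c\ell}$ is $O(h^{k+2})$. Every Copy therefore ends with error $O(h^{k+2})$.

\emph{Step 2: Accuracy of a stage.} When~\eqref{eq:observer} starts, the average of the $y_i$ is $\psi+O(h^{k+2})$. Without noise, this average is conserved and the disagreement shrinks by the factor $e^{-\lambda_2(\mathcal L)\ell}$. The noise contributes $O(\ell h^{k+2})$. So each Sum ends with $y_i=\psi+O(\ell h^{k+2})$.

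For large $\ell$ this error is at most $h^2$, and Lemma~\ref{lem:kernel} applies to each agent's block. The saturation does not increase the error in $b_i$, since the true value lies in $[0,\ell^{1/8}]$. By~\eqref{eq:terms}, a Scan changes $\bv$ by
\[
-\alpha_\ell\bG(\Pi_\ell\bzeta)+O(\ell^2h^k).
\]
Let $\bz^\ell$ be $\Pi_\ell\bz$ at the start of stage $\ell$. The map $\alpha_\ell\bG$ has Lipschitz constant $O(\ell^{-1/8})$ on $\cZ_\ell$, so~\eqref{eq:stage} ends with $\bz=E_\ell(\bz^\ell)+O(\ell^2h^k)$. Since $E_\ell(\bz^\ell)\in\cZ_{\ell+1}$, the same estimate holds for $\bz^{\ell+1}$, and Proposition~\ref{prop:eg} applies.

During a stage, $\bz$ stays on the segment between its initial and final values. As $h_{\ell-1}/h_\ell\to1$, we obtain $\|\bz-\bz^*\|=O(h^\beta)$ throughout stage $\ell$, for every $\beta<k$. This proves part 2.

It follows that the targets of all Copy operations are uniformly bounded, and hence so are $\bzeta$, the $\psi_i$, and the $b_i$. The register $w$ is bounded because each Sum first contracts it and then adds a bounded amount. The register $\bv$ is bounded by the last claim of Lemma~\ref{lem:kernel}.

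\emph{Step 3: Original time.} Stage $\ell$ ends at $\tau=O(\ell^2h^{-\nu})$. Hence $\|\bz-\bz^*\|=O(\tau^{-\beta})$ for every $\beta<k/\nu$. By~\eqref{eq:gains}, $\tau$ grows like $(T-t)^{1-\gamma_c}$, and
\[
\frac d{dt}\,\frac{\bx-\bx^*}{(T-t)^{\mu_c}}=\mu_c\,\frac{\bz^x-\bx^*}{(T-t)^{\mu_c+1}}.
\]
Integration gives the bound on $\bx$, which completes part 1. The bound on $\mathbf u$ then follows from~\eqref{eq:gains}.
\end{IEEEproof}

Accuracy $\epsilon$ thus takes $\epsilon^{-\nu/k-o(1)}$ units of $\tau$. For $\nu=n$, this is the exponent of Theorem~\ref{thm:main} at constant memory. The tolerated noise is about $\epsilon^{1+2/k}$, with an exponent independent of $n$, so the scalar message does not conceal $n$ numbers in its digits. As in~\cite{MKKC}, the internal gains diverge at $T$.

\begin{remark}[Examples]
The Cournot and sensor-coverage games of~\cite{MKKC} have $N=20$, quadratic costs, and separable constraints, so $\nu=1$ and $k$ is arbitrary. The observer of~\cite{MKKC} stores and transmits $60$ reals per agent in both games. With the constraints hosted by different agents, the controller above stores at most $8$ and $11$ reals, respectively, and transmits one. On noise-free links, its plant input tends to zero for all $\gamma_c>1$ and $\mu_c>1$.
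\end{remark}

\section{Conclusions}
\label{sec:conclusion}

This paper asked whether general cost coupling forces each agent to estimate the whole decision profile. With a common clock it does not. Three bits of working memory per agent, or one scalar message in continuous time, suffice to reach the exact v-GNE of a strongly monotone game at a prescribed time. The estimate buys speed, and Theorem~\ref{thm:main} gives the rate of exchange in the finite-memory model: about $(n/k)\log_2(1/\epsilon)$ bits must be supplied by the memory and the round counter together.

Several questions remain. The polylogarithmic factor in~\eqref{eq:upper} comes from quantifier elimination and may grow quickly with $n$. When all constraints are public, our bounds leave the exponent between $(n-1)/k$ and $n/k$. We also have no lower bound for continuous-time controllers, and we have not treated clock skew or feasibility before the deadline.

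\appendices

\section{Proof of Lemma~\ref{lem:eb}}
\label{app:eb}

Let $\hat\bz=\Pi(\bz-\bG(\bz))$, which ranges over a bounded subset of $\cZ$. Put $\br=\bS(\bz)+\bG(\hat\bz)-\bG(\bz)$. Then $\|\br\|\le C\|\bS(\bz)\|$, and $\br-\bG(\hat\bz)$ lies in the normal cone of $\cZ$ at $\hat\bz$. Since $d(\bz)\le d(\hat\bz)+\|\bS(\bz)\|$, it suffices to show that $d(\hat\bz)\le C\|\br\|$. Because $d(\hat\bz)$ is bounded, we may assume that $\|\br\|$ is small.

Let $\bz^*\in\cZ^*$ be nearest to $\hat\bz$. By~\eqref{eq:kkt}, $\langle\bG(\bz^*),\hat\bz-\bz^*\rangle\ge0$. With~\eqref{eq:monoG}, this gives
\begin{equation}
m_F\|\hat\bx-\bx^*\|^2\le\langle\br,\hat\bz-\bz^*\rangle\le\|\br\|\,d(\hat\bz).
\label{eq:eb1}
\end{equation}
For small $\|\br\|$, the point $\hat\bx$ is therefore interior to $\cC$, and $g_l(\hat\bx)<-\|\br\|$ for every constraint that is inactive at $\bx^*$. The normal cone condition then forces $\hat\lambda_l=0$ for these constraints. It also shows that $\bF(\hat\bx)+\nabla\bg(\hat\bx)^\top\hat\blambda$ is the first block of $\br$. Hence
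\[
\|\bF(\bx^*)+\nabla\bg(\bx^*)^\top\hat\blambda\|\le\|\br\|+C\|\hat\bx-\bx^*\|.
\]
The multipliers form the nonempty polyhedron defined by $\blambda\ge\mathbf 0$, $\lambda_l=0$ for inactive $l$, and $\nabla\bg(\bx^*)^\top\blambda=-\bF(\bx^*)$. By Hoffman's bound~\cite{Hoffman}, the distance to it is at most the violation of these conditions times a constant that depends only on $\nabla\bg(\bx^*)$. So $d(\hat\bz)\le C(\|\br\|+\|\hat\bx-\bx^*\|)$. Together with~\eqref{eq:eb1}, this gives $d(\hat\bz)\le C\|\br\|$. Only the quantities listed in the lemma were used. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:shallow}}
\label{app:shallow}

\emph{Removing the constraints.} If $p=0$, put $\mathbf H=\bF$. Otherwise put $\mathbf H=\bF+\eta^{-1}\nabla\bg^\top[\bg]_+$, where $\eta$ is the largest power of two not exceeding $m_F\epsilon^2/(p\Lambda^2)$. The added term is the gradient of a convex function, so $\mathbf H$ is $m_F$-strongly monotone. On $\cC$ it has a Lipschitz constant $K\ge1$ that is polynomial in the stated parameters and independent of $\epsilon$ if $p=0$.

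Let $\bar\bx$ solve the variational inequality for $\mathbf H$ on $\cC$. If $p=0$, then $\bar\bx=\bx^*$. Otherwise let $\bm\mu=[\bg(\bar\bx)]_+/\eta$. That variational inequality, the conditions~\eqref{eq:kkt}, and the convexity of $\bg$ give
\begin{align*}
m_F\|\bar\bx-\bx^*\|^2&\le\langle\blambda^*-\bm\mu,\bg(\bar\bx)-\bg(\bx^*)\rangle\\
&\le\eta\|\blambda^*\|\|\bm\mu\|-\eta\|\bm\mu\|^2\le\eta\|\blambda^*\|^2/4.
\end{align*}
Hence $\|\bar\bx-\bx^*\|\le\epsilon/2$, and it suffices to approach $\bar\bx$.

\emph{A sweep of threshold tests.} Round $m_F$ down and $K$ up to powers of two, and put $\kappa=K/m_F$. The map $P(\bx)=\Pi_\cC(\bx-m_FK^{-2}\mathbf H(\bx))$ fixes $\bar\bx$ and has Lipschitz constant at most $1-1/(2\kappa^2)$. So $\mathbf D(\bx)=P(\bx)-\bx$ is $2$-Lipschitz and vanishes at $\bar\bx$.

Let $\theta$ be the largest power of two at most $1/(128N\kappa^2)$, and let $M$ be the smallest power of two at least $96\sqrt N\kappa^2$. Suppose that $\|\bx^0-\bar\bx\|\le\rho$, where $\rho$ is a power of two, and put $\delta=2\rho/M$. Let $\tilde D_j$ approximate $D_j$ within $\delta/2$.

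A sweep starts at $\bx^0$ and goes through all coordinates $j$, signs $\varsigma$, and indices $m=1,\dots,M$. It moves $x_j$ by $\varsigma\theta\delta$ if $\varsigma\tilde D_j(\bx)\ge m\delta$ at the current action. A move requires $\varsigma D_j(\bx)\ge\delta/2\ge\theta\delta$, so the action stays in $\cC$.

Each coordinate stays within $M\theta\delta=2\theta\rho$ of its starting value. Every test therefore sees $D_j(\bx^0)$ with error at most $\zeta=4\theta\rho\sqrt N+\delta/2$. Since $|D_j(\bx^0)|\le M\delta$, the number of moves of $x_j$ with sign $\varsigma$, multiplied by $\delta$, is within $\zeta+\delta$ of $[\varsigma D_j(\bx^0)]_+$. The endpoint $\bx^+$ thus satisfies
\[
\|\bx^+-\bx^0-\theta\mathbf D(\bx^0)\|\le2\theta\sqrt N(\zeta+\delta)\le\frac{\theta\rho}{8\kappa^2},
\]
and so
\[
\|\bx^+-\bar\bx\|\le\Bigl(1-\frac\theta{2\kappa^2}\Bigr)\|\bx^0-\bar\bx\|+\frac{\theta\rho}{8\kappa^2}.
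\]
The bound $\rho$ is preserved. After $4\kappa^2/\theta$ sweeps the error is at most $(e^{-2}+\frac14)\rho<\rho/2$. We start with $\rho\in[\sqrt N,2\sqrt N)$ and halve it $O(\log(N/\epsilon))$ times.

\emph{Evaluating a test.} All numbers need $L=O(\log(N(p+1)\Lambda/(m_F\epsilon)))$ digits. Agent $j$ can form from its own data a circuit for the test, of depth at most $c_0\log_2(NL)+O(\log((p+1)L))$. Barrington's theorem turns it into a list of polynomially many instructions, which we pad to a public length.

Agent $j$ keeps the five-valued token. The other agents relay the digits of their actions to it, one at a time, in a public cyclic order, using one bit of memory each. A cycle takes $O(N^2L)$ rounds, and agent $j$ executes one instruction per cycle. At the end it moves if the token differs from $1$. The numbers of halvings, sweeps, tests, instructions, and rounds per cycle are all polynomial, which proves the theorem. \hfill$\blacksquare$

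\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

The function $\Phi$ is a Schwartz function, and its restriction to a line through the origin is even and entire. So $\chi$ is smooth on $[0,\infty)$, and $\chi$ and $\chi'$ decay faster than every power.

For a multi-index $\gamma$, the Fourier transform of $\mathbf y^\gamma\Phi(\mathbf y)$ is a multiple of $\partial^\gamma\varphi$. It vanishes at every nonzero integer point, and also at the origin unless $\gamma=0$. Poisson summation therefore gives
\[
\sum_{\bq\in h\mathbb Z^\nu}P(\bq)\,\Phi\bigl((\bq-\bx)/h\bigr)=P(\bx)
\]
for every polynomial $P$.

Let $P$ be the Taylor polynomial of $\bff$ at $\bx$ of degree $k-1$. On $\cQ_h$ we have $\|\bff(\bq)-P(\bq)\|\le C\|\bq-\bx\|^k$. At the other lattice points $\|\bq-\bx\|\ge1$, so $\|P(\bq)\|\le C\|\bq-\bx\|^k$. With exact distances, the error is thus at most
\[
Ch^k\sum_{\mathbf j\in\mathbb Z^\nu}\|\mathbf j-\bx/h\|^k\,|\Phi(\mathbf j-\bx/h)|\le Ch^k.
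\]
For $y\ge0$ and $|e|\le1$, we have $|\chi(y+e)-\chi(y)|\le C|e|(1+y)^{-\nu}$. The sum $\sum_{\mathbf j}(1+\|\mathbf j-\bx/h\|^2)^{-\nu}$ is bounded uniformly in $\bx/h$. Taking $|e|\le\delta/h^2$ proves both claims. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:eg}}
\label{app:eg}

Let $e_\ell=\|\bz^{\ell+1}-E_\ell(\bz^\ell)\|$, which is summable. Let $\hat\bz^\ell=\Pi_\ell(\bz^\ell-\alpha_\ell\bG(\bz^\ell))$. On $\cZ_\ell$, the map $\bG$ is monotone and has Lipschitz constant $K_\ell=O(\ell^{1/8})$. Every $\bz^*\in\cZ^*\cap\cZ_\ell$ solves the variational inequality for $\bG$ on $\cZ_\ell$. The extragradient inequality~\cite[Sec.~12.1]{FP} then states that
\begin{multline}
\|E_\ell(\bz^\ell)-\bz^*\|^2\le\|\bz^\ell-\bz^*\|^2\\-(1-\alpha_\ell^2K_\ell^2)\|\bz^\ell-\hat\bz^\ell\|^2.
\label{eq:eg}
\end{multline}
Since $\alpha_\ell K_\ell\to0$ and any fixed $\bz^*$ eventually lies in $\cZ_\ell$, the sequence $\bz^\ell$ is bounded.

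For large $\ell$, the point of $\cZ^*$ nearest to $\bz^\ell$ therefore lies in $\cZ_\ell$, and $\hat\bz^\ell=\Pi(\bz^\ell-\alpha_\ell\bG(\bz^\ell))$. Comparing coordinates, and using $\alpha_\ell\le1$, gives $\|\bz^\ell-\hat\bz^\ell\|\ge\alpha_\ell\|\bS(\bz^\ell)\|$. With $d_\ell=d(\bz^\ell)$, Lemma~\ref{lem:eb} and~\eqref{eq:eg} yield
\[
d_{\ell+1}\le(1-c\ell^{-1/2})d_\ell+e_\ell,\qquad\|\bz^{\ell+1}-\bz^\ell\|\le2d_\ell+e_\ell,
\]
for some $c>0$ and all large $\ell$.

Fix $0<\beta<k$. Since $h_{\ell+1}^\beta/h_\ell^\beta=1-O(\ell^{-3/4})$, for large $\ell$ we have
\[
h_{\ell+1}^\beta-(1-c\ell^{-1/2})h_\ell^\beta\ge\tfrac c2\,\ell^{-1/2}h_\ell^\beta\ge e_\ell.
\]
By induction, $d_\ell=O(h_\ell^\beta)$. The increments of $\bz^\ell$ are therefore summable, and the limit lies in $\cZ^*$. For $0<\beta'<\beta$, the tail of the series is at most $Ch_\ell^{\beta'}\sum_jh_j^{\beta-\beta'}=O(h_\ell^{\beta'})$. \hfill$\blacksquare$

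\end{document}
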